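# Rational and Tractable Inconsistency Measures for Cell-Weighted Updates: A Conditional Dichotomy for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When can the progress of data cleaning be measured efficiently, if cleaning updates cells and some cells are trusted more than others? Livshits et al. proposed four properties for inconsistency measures, met them for tuple deletions with a linear program, and asked for a counterpart for updates. We study this question for functional dependencies (FDs) when every cell has its own update cost. We identify a decidable class of *tame* FD sets, which includes all sets of unary FDs and all sets of keys.

For a fixed tame set, one linear program is within a constant factor of the minimum repair cost and can be rounded in polynomial time. It also yields a polynomial-time measure with all four properties, which uses coded placeholder values to progress one cell at a time.

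For every other FD set, the repair cost has no polynomial-time constant-factor estimate, and no polynomial-time measure has both positivity and bounded weighted continuity. This negative side assumes that Multicut has no such estimate, which follows from the Unique Games Conjecture and P ≠ NP.

## 1 Introduction

A cleaning system should be able to report how much work remains. Livshits et al. [15] formalized this task through four properties of an inconsistency measure: positivity, monotonicity, bounded continuity and progression. The minimum repair cost has all four, but is hard to compute. For tuple deletions, they showed that its linear relaxation keeps the properties and is tractable, whatever cost is attached to each deletion. They left open the problem of finding a relaxation, and a rational and tractable measure, for attribute updates.

For updates, the analogue of a cost per tuple is a cost per cell. Such costs are an established way to express confidence in data [5]. A single record may hold a verified identifier, a guessed address, and a missing value that is almost free to fill in.

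Cell costs change the problem substantially. When the cells of a tuple share one weight, every fixed FD set admits a constant-factor approximation [12, 14], and rewriting a whole tuple costs only a constant times more than touching it. With cell weights, cheap cells transmit equalities between expensive ones, and a minimal conflict among the expensive cells can span arbitrarily many tuples.

**Example 1.** Consider
$$\Sigma_1=\{A\to C,\ B\to C,\ C\to F\},\qquad \Sigma_2=\{A\to C,\ B\to C,\ CE\to F\},$$
$$\Sigma_3=\{AB\to C,\ E\to C,\ F\to A\}.$$
We show that $\Sigma_1$ has a rational and tractable measure. Under our hardness assumption, $\Sigma_2$ and $\Sigma_3$ have none. They fail for different reasons, and these two reasons account for every failure. ∎

**Contributions.**

**(1) A classification of all FD sets.** We define two obstructions: *junctions*, and *gates* of unbounded fan-in. An FD set with neither is *tame*. Tameness is decidable (Section 4).

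**(2) A linear relaxation for updates.** We define one linear program for all FD sets (Section 3) and round it with constant loss for every tame set. For all other sets, no polynomial-time method achieves a constant factor unless one does for Multicut (Theorem 1). Under that assumption, the program therefore succeeds whenever any method does.

**(3) Existence of rational and tractable measures.** Under the same assumption, such a measure exists exactly for the tame sets (Theorem 2). If an operation may be a batch of updates, the program itself is the measure. For single-cell operations we add coded placeholders, and the resulting measure is not invariant under renaming values.

**Other related work.** Repair-based measures were studied by Bertossi [3]. The closest approximation results are those for tuple weights by Kolahi and Lakshmanan [12] and by Livshits, Kimelfeld and Roy [14]. Kimelfeld and Livshits [11] recently classified the *exact* complexity of update repairs for unary FDs. We know of no earlier classification of approximability under cell weights.

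Our propagation rule is a fragment of the chase for incomplete tables [10], and our program uses local distributions in the style of Sherali and Adams [17]. From constraint satisfaction we take near-unanimity interpolation [1], unfolding and arc consistency [9], and two ideas of Dalmau, Krokhin and Manokaran [6]: rounding with Lipschitz distributions of symmetric operations, and deriving hardness from the absence of near-unanimity. They construct such distributions for particular languages, notably those preserved by $x\cap(y\cup z)$. Kozik and Živný [13] round with decreasing thresholds in the presence of a conservative majority operation. We assume neither structure, and our main technical step is a different rounding construction (Lemma 6).

Section 2 fixes terminology, Section 3 defines the relaxation, and Section 4 defines tameness. Section 5 gives the main results, and Section 6 concludes. The longer proofs are in the Appendix.

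## 2 Preliminaries

**Relational model.** We consider one relation with a set $U$ of $k$ attributes. Values are binary strings. A *database* $D$ maps finitely many identifiers $i$ to tuples $D[i]$, with duplicates allowed. Every *cell* $c=(i,A)$ has a positive rational weight $w(c)$.

Fix an FD set $\Sigma$. We write $X^+$ for the closure of $X\subseteq U$, and call $X$ *closed* if $X^+=X$. A *rule* is an FD $L\to A$ with $A\in L^+\setminus L$. We abbreviate $L\cup\{A\}$ as $LA$. We use data complexity, so constants may depend on $U$ and $\Sigma$.

**Repair systems.** An operation of $\mathcal R$ changes the value of one cell $c$ at cost $w(c)$. Weights never change. An operation of $\mathcal R^\star$ is a sequence of such updates. The minimum cost of reaching consistency is $\mathcal I_{\mathcal R}(\Sigma,D)$.

**Properties of measures.** A *measure* $\mathcal I(\Sigma,D)\ge0$ vanishes when $D\models\Sigma$ and is invariant under equivalence of FD sets. The *rate* of an operation that changes $D$ is the decrease it causes in $\mathcal I$, divided by its cost. The properties of [15] are:

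- *Positivity:* $\mathcal I(\Sigma,D)>0$ if $D\not\models\Sigma$.
- *Monotonicity:* $\mathcal I(\Sigma,D)\le\mathcal I(\Sigma',D)$ if $\Sigma'\models\Sigma$.
- *Progression:* every inconsistent database has an operation of positive rate.
- *Bounded weighted continuity:* for some $\delta\ge1$, whenever an operation on any database has rate $r$, every inconsistent database has an operation of rate at least $r/\delta$.

As in the proof of Theorem 2 of [15], $\delta$ may depend on $\Sigma$, and the second database is inconsistent. A measure with all four properties is *rational*.

**Hardness assumption.** Multicut asks for the fewest edges whose removal separates given pairs of vertices in an undirected multigraph.

> **(H)** No polynomial-time algorithm estimates the optimum of Multicut within a constant factor.

Assumption (H) implies P ≠ NP, and follows from P ≠ NP and the Unique Games Conjecture [4]. A recent preprint [16] states that Min-UnCut is NP-hard to approximate within every constant. By the standard reduction to Multicut, this would make (H) equivalent to P ≠ NP. We do not rely on it.

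## 3 A Linear Relaxation for Updates

**Partial tuples.** A *partial tuple* $p$ is a set of pairs $A{=}c$, at most one per attribute. Its domain is $\operatorname{dom}p$, and $p[X]$ is its restriction to $X$. The set $\operatorname{agr}(p,q)$ consists of the attributes on which $p$ and $q$ are both defined and equal.

Let $L\to A$ be a rule with $L\subseteq\operatorname{agr}(p,q)$ and $A\in\operatorname{dom}q$. If $p$ is undefined on $A$, then *propagation* produces $p\cup q[A]$. If $p$ has a different value on $A$, then $p$ and $q$ *clash*.

A set of partial tuples is *saturated* if it contains the empty tuple and is closed under subsets and propagation. We write $\operatorname{sat}(\mathcal Q)$ for the least saturated superset of $\mathcal Q$. A finite saturated set without clashes is *coherent*. For example, the subsets of the tuples of a nonempty consistent database form a coherent set.

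**States.** A *state* is a nonempty family $a\subseteq2^U$, closed under subsets, such that for every rule $L\to A$,
$$L\subseteq X,\quad X\in a,\quad LA\in a\quad\Longrightarrow\quad XA\in a.$$
The set $\mathcal S$ of states is finite and closed under intersection. Let $a|Y=a\cap2^Y$. If $\mathcal P$ is saturated, its *trace* at a partial tuple $u$ is the state $\{X\subseteq\operatorname{dom}u: u[X]\in\mathcal P\}$.

**The program.** For every partial tuple $u$ over the values of $D$, the program has a probability distribution $\mu_u$ on the states contained in $2^{\operatorname{dom}u}$. Put
$$\tau(u)=\Pr_{a\sim\mu_u}[\operatorname{dom}u\notin a].$$
Intuitively, this is the probability that $u$ occurs nowhere in the repair. There is also a variable $z_c\ge0$ for every cell. Define $\mathcal I^{\sf lp}(\Sigma,D)$ as the minimum of $\sum_c w(c)z_c$ subject to:

1. $\mu_{u[Y]}$ is the image of $\mu_u$ under $a\mapsto a|Y$, for $Y\subseteq\operatorname{dom}u$;
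2. $\tau(p)+\tau(q)\ge1$ whenever $p$ and $q$ clash;
3. $\tau(D[i][X])\le\sum_{A\in X}z_{(i,A)}$ for all $i$ and $X\subseteq U$.

**Proposition 1.** *For all FD sets, $\mathcal I^{\sf lp}$ is a monotone measure computable in polynomial time. Updating a cell $c$ changes it by at most $w(c)$. Hence $\mathcal I^{\sf lp}\le\mathcal I_{\mathcal R}$.*

*Proof.* The program has polynomial size and depends only on the rules. Additional rules exclude states and add clashes, which gives monotonicity. If $D$ is consistent, take $z=0$ and concentrate $\mu_u$ on the trace of the coherent set of $D$.

Enlarging the set of values does not change the optimum. In one direction, restrict a solution. In the other, give $u$ the distribution of its subtuple of old values. We may therefore compare the programs before and after an update of $c$ over the same values. Setting $z_c=1$ turns a solution of either into a solution of the other. ∎

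## 4 Tame Sets of FDs

The first obstruction lets equality of *unknown* values travel along a path and then trigger another FD.

**Definition 1.** A *junction* consists of closed sets $P,X_1,\dots,X_r$ such that, for $Z=\bigcap_iX_i$ and $N=Z\setminus P$,

- $(X_i\setminus N)^+=X_i$ for every $i$, and
- $P\cup Z$ is not closed.

The second obstruction is a derivation that needs many inputs and returns no information to any of them. A *port* of a coherent set $\mathcal P$ is a total tuple $u$ that clashes with no member of $\mathcal P$. Write $\mathcal P|u=\{p\in\mathcal P:p\subseteq u\}$.

**Definition 2.** A *gate of fan-in $h$* consists of a coherent set $\mathcal P$, a subset $\mathcal H\subseteq\mathcal P$, ports $u_1,\dots,u_h$, and a partial tuple $q\in\operatorname{sat}(\mathcal H\cup\bigcup_i\mathcal P|u_i)$ that belongs to none of the sets
$$\mathcal P_j=\operatorname{sat}\Big(\mathcal H\cup\bigcup_{i\ne j}\mathcal P|u_i\Big).$$

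**Definition 3.** An FD set is *tame* if it has no junction and its gates have bounded fan-in.

**Example 2.** The set $\Sigma_2$ has the junction $X_1=AC$, $X_2=BC$, $P=\{E\}$.

For $\Sigma_3$, let $\mathcal H$ contain $\{E{=}e_0,C{=}c\}$ and, for $1\le j\le h$,
$$s_j=\{A{=}a_j,B{=}b_j,E{=}e_{j-1}\},\qquad t_j=\{F{=}f_j,B{=}b_j,E{=}e_j\}.$$
Let $\mathcal P$ be the saturation of $\mathcal H$ and the tuples $\{F{=}f_j,A{=}a_j\}$. Pad the latter with fresh values to obtain ports. The value $c$ travels through $s_1,t_1,s_2,\dots,t_h$, and the step from $s_j$ to $t_j$ needs port $j$. Thus $q=t_h\cup\{C{=}c\}$ gives a gate of fan-in $h$. ∎

The next two propositions are proved in the Appendix.

**Proposition 2.** *Suppose that $X\subseteq L^+$ whenever $X$ is a left-hand side in $\Sigma$ and $L\to B$ is a rule with $B\in X$. Then $\Sigma$ is tame. In particular, $\Sigma$ is tame if all its left-hand sides are single attributes, if all are superkeys, or if none contains an attribute of a right-hand side.*

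**Proposition 3.** *It is decidable whether a given FD set is tame.*

## 5 Rational and Tractable Measures

### 5.1 Computational Complexity

**Theorem 1.** *Let $\Sigma$ be a fixed FD set, with cell-weighted updates.*

1. *If $\Sigma$ is tame, there is a constant $\gamma$ such that $\mathcal I^{\sf lp}\le\mathcal I_{\mathcal R}\le\gamma\,\mathcal I^{\sf lp}$. A repair of cost at most $\gamma\,\mathcal I^{\sf lp}$ can be computed in deterministic polynomial time.*
2. *If $\Sigma$ is not tame then, assuming (H), no polynomial-time algorithm estimates $\mathcal I_{\mathcal R}$ within a constant factor. This holds even if each database uses only two distinct weights. If $\Sigma$ has no junction, P ≠ NP suffices.*

The proof is in the Appendix. A junction encodes Multicut, and large gates encode hypergraph vertex cover. Bounded fan-in yields a near-unanimity operation on states, which we use to round the program.

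### 5.2 From Estimates to Measures

On tame sets, $\mathcal I^{\sf lp}$ is already rational for $\mathcal R^\star$: all rates are at most $1$, and an optimal repair has rate at least $1/\gamma$. A single update, however, need not achieve a comparable rate. The next theorem handles single updates.

**Theorem 2.** *Consider the system $\mathcal R$ of cell-weighted single updates.*

1. *There is a rational measure for the FD sets over $U$ that, for every tame $\Sigma$, is computable in polynomial time. For these sets, an update witnessing progression and continuity can also be found in polynomial time.*
2. *Assuming (H), if $\Sigma$ is not tame, then no measure with positivity and bounded weighted continuity is computable in polynomial time for $\Sigma$.*

*Proof.* We begin with the negative part. Let $\mathcal I$ have the two properties, and let $\lambda$ be the supremum of all rates. Repairing an inconsistent database shows that $\lambda>0$. The rates on one fixed inconsistent database are bounded above, so continuity gives $\lambda<\infty$.

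Following an optimal repair gives $\mathcal I\le\lambda\mathcal I_{\mathcal R}$. Conversely, every inconsistent database has an update of rate at least $\lambda/(2\delta)$. Repeating such updates reaches consistency, because each lowers $\mathcal I$ by at least $\lambda\min_c w(c)/(2\delta)$. Hence $\mathcal I_{\mathcal R}\le2\delta\mathcal I/\lambda$. A fixed multiple of $\mathcal I$ thus estimates $\mathcal I_{\mathcal R}$ within a constant, and Theorem 1 applies.

For the positive part, there are finitely many FD sets over $U$ up to equivalence, so one integer $\gamma\ge1$ serves all tame ones. Fix a tame $\Sigma$ and put $f=\gamma\mathcal I^{\sf lp}$.

For a consistent database $E$ with the identifiers of $D$, let $\#E$ be a string that encodes $E$ and is longer than all its values. It serves as a placeholder for a pending change towards $E$. Let $M_E$ be the total weight of the cells of $D$ holding $\#E$. Let $N_E$ be the weight of those holding neither $\#E$ nor their value in $E$. Define
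$$\Phi_E(D)=\max\{2N_E+M_E,\ \ 2f(D)-(2\gamma+1)M_E\},\qquad J_\Sigma(D)=\min_E\Phi_E(D).$$

The first term gives $J_\Sigma\ge\mathcal I_{\mathcal R}$. The repair $E_0$ from Theorem 1 has $\Phi_{E_0}\le2f$, whereas $\Phi_E\ge2f$ if $\#E$ does not occur in $D$. So a minimizer is found in polynomial time among $E_0$ and the databases encoded in $D$. Moreover, $J_\Sigma\le2\gamma\mathcal I_{\mathcal R}$.

By Proposition 1, an update of cost $w$ changes every $\Phi_E$, and hence $J_\Sigma$, by at most $(4\gamma+1)w$. Now let $D$ be inconsistent and let $E$ be a minimizer.

- If $N_E>0$, write $\#E$ into a cell counted by $N_E$. Both terms drop by at least its weight.
- If $N_E=0$, replace one occurrence of $\#E$ by its value in $E$. Before and after this step, $f\le\gamma M_E$, so $\Phi_E=M_E$. Again $\Phi_E$ drops by the weight of the cell.

This proves progression and weighted $(4\gamma+1)$-continuity.

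For the remaining FD sets put $J_\Sigma=\mathcal I_{\mathcal R}$, whose largest rate on every inconsistent database is $1$. Finally, multiply $J_\Sigma$ by $(2\gamma)^{\rho}$, where $\rho$ is the number of rules of $\Sigma$. A strictly stronger FD set has more rules and at least the same repair cost, so the result is monotone. ∎

## 6 Concluding Remarks

For FDs with cell weights, and assuming (H), one decidable condition determines whether repairs are approximable within a constant, whether $\mathcal I^{\sf lp}$ has a bounded gap, and whether a rational and tractable measure exists. The negative side needs different weights within a tuple and makes no claim about unit costs.

Several questions remain. Our constant $\gamma$ is very large, and our test for tameness is not efficient. We do not know whether single-cell progression is possible for all tame sets with a tractable rational measure that, like $\mathcal I^{\sf lp}$, is invariant under renaming values. We also leave open the classification of general denial constraints under cell weights.

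## A Proof of Proposition 2

Consider sets satisfying the first condition of Definition 1, and a left-hand side $X\subseteq P\cup Z$. If $X\not\subseteq P$, choose $B\in X\cap N$. Every $(X_i\setminus N)\to B$ is a rule, so $X\subseteq Z$. Hence $P\cup Z$ is closed, and there is no junction.

For any $L$, the hypothesis implies that the union of $L$ and the closures of the left-hand sides inside $L$ is closed. It therefore suffices to check saturation for rules $X\to A$ where $X$ is a left-hand side.

Take a gate. Let $\mathcal Q$ consist of the maximal members of $\operatorname{sat}(\mathcal H)$ and the maximal members of each $\mathcal P|u_i$. Call the latter *port members*. By the definition of a port and maximality:

(∗) A port member $p$ cannot be extended within $\mathcal P$ by an attribute of $(\operatorname{dom}p)^+$.

An *$A$-path* is a sequence in $\mathcal Q$ whose consecutive members $p,p'$ satisfy $A\in\operatorname{agr}(p,p')^+$. For $p\in\mathcal Q$, let $\hat p$ extend $p$ by every attribute $A$ for which an $A$-path leads to a member defined on $A$.

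On a shortest such path of positive length, all members except the last acquire $A$ by propagation. By (∗), they are not port members. The last one is, since otherwise its predecessor would not be maximal in $\operatorname{sat}(\mathcal H)$. Thus $\hat p$ is derivable from $\mathcal H$ and at most $k$ ports. To bound the fan-in by $k$, it remains to show that the subsets of the tuples $\hat p$ form a saturated set.

Suppose that $\hat p$ and $\hat q$ agree on a left-hand side $X$, and that $A\in X^+\cap\operatorname{dom}\hat q$. If $p$ lacks some $B\in X$, consider its shortest $B$-path. By the hypothesis, the closure of the agreement set at every step contains $X$. So this is also an $A$-path. Propagating $\hat p[X]$ along it and using (∗), its endpoint contains $\hat p[X]$.

Hence, in all cases, an $A$-path leads from $p$ to a member containing $\hat p[X]$. The same holds for $q$. Joining the paths gives an $A$-path from $p$ to $q$, so $A\in\operatorname{dom}\hat p$. The two values of $A$ agree because $\mathcal P$ has no clash. ∎

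## B Proof of Proposition 3

A *leak* of $Y\subseteq U$ is a set $LA$, where $L\to A$ is a rule, $L\subseteq Y$ and $A\notin Y$. Write $a\approx_Y b$ if $a|Y=b|Y$ and neither state contains a leak of $Y$. Then
$$a\approx_Y b\approx_{Y'}c\quad\Longrightarrow\quad a\approx_{Y\cap Y'}c.\tag{1}$$
Indeed, if $L\subseteq Y\cap Y'$ and $LA\in a$ for a rule $L\to A$, then $A\in Y$, so $LA\in b$ and $A\in Y'$. The argument for $c$ is symmetric.

**Lemma 1.** *The traces of a coherent set at ports $u,v$ are related by $\approx_{\operatorname{agr}(u,v)}$.*

*Conversely, suppose that finitely many partial tuples $u_i$ have states $a_i$ with $a_i\approx_{\operatorname{agr}(u_i,u_j)}a_j$ for $i\ne j$. Then $\{u_i[X]:X\in a_i|\operatorname{dom}u_i\}$ is coherent. Its trace at $u_i$ is $a_i|\operatorname{dom}u_i$, and every total $u_i$ is a port.*

*Proof.* A leak in the trace at $u$ would give a member that clashes with $v$. This proves the first claim.

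For the converse, let $L\to A$ be a rule with $LA\in a_j|\operatorname{dom}u_j$ and $L\subseteq\operatorname{agr}(u_i,u_j)$. Since there is no leak, $u_i$ and $u_j$ agree on $A$, and so $LA\in a_i$. This excludes clashes, and the definition of a state gives closure under propagation. The traces are as claimed because the states coincide on agreement sets. ∎

A *polymorphism* is a map $g:\mathcal S^m\to\mathcal S$ that preserves every relation $\approx_Y$ and every unary relation $\{a:X\in a\}$. The latter means that $g(a_1,\dots,a_m)\supseteq\bigcap_ia_i$. It is *near-unanimity* (NU) if $m\ge3$ and it returns $a$ whenever all but at most one argument equal $a$.

A gate is *acyclic* if there is a finite tree whose nodes carry ports of $\mathcal P$, including $u_1,\dots,u_h$, such that every member of $\mathcal P$ is contained in a node, and the nodes containing any given pair $A{=}c$ are connected.

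**Lemma 2.** *The following are equivalent: (i) gates have bounded fan-in; (ii) acyclic gates have bounded fan-in; (iii) there is an NU polymorphism.*

*Proof.* Clearly (i) implies (ii).

*(iii) implies (i).* Let $g$ be NU of arity $m$, and take a gate of fan-in greater than $(m-1)|\mathcal S|$. Padding the maximal members of $\mathcal P$ with fresh values gives ports. One of them, $u$, contains $q$. Choose $m$ sets $\mathcal P_j$ with the same trace at $u$. Apply $g$ to their traces at all the padded tuples and all the $u_i$.

Lemma 1 gives a coherent set. It contains $\mathcal H$ and, by near-unanimity, every $\mathcal P|u_i$. So it contains $q$. But its trace at $u$ is the common trace, which excludes $q$.

*(ii) implies (iii).* Let $h\ge1$ be the bound, and put $m=2h+1$. Form a graph on $\mathcal S^m$ with a $Y$-labelled edge, possibly a loop, between any two vectors related coordinatewise by $\approx_Y$. A *fact* is a pair $(x,X)$ with $x\in\mathcal S^m$ and $X\subseteq U$. We identify a map $g$ with the facts satisfying $X\in g(x)$.

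Let $Q$ be a set of near-unanimous vectors, and let $\alpha(x)$ denote the majority value of $x$. The *seeds* are the facts with $X\in\bigcap_ix_i$, and those with $x\in Q$ and $X\in\alpha(x)$. Let $\sigma(Q)$ be their closure under the rules defining a state and under copying sets $X\subseteq Y$ across $Y$-edges. Every inference has at most two premises.

Call $Q$ *good* if some polymorphism agrees with $\alpha$ on $Q$. In that case $\sigma(Q)$ is contained in that polymorphism, and is itself such a polymorphism. Every set of at most $2h$ vectors is good, as witnessed by a projection.

Suppose that there is a minimal set $Q$ that is not good, so $|Q|>2h$. For $\varphi\in\sigma(Q)$, let $\nu(\varphi)$ count the vectors $x\in Q$ with $\varphi\notin\sigma(Q\setminus\{x\})$. Seeds have $\nu\le1$, and $\nu$ is subadditive along inferences. Some fact of $\sigma(Q)$ is a leak at an edge or exceeds $\alpha$ on $Q$, and this fact has $\nu\ge|Q|-1>h$. Hence some $\varphi$ has
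$$h<\nu(\varphi)\le2h.$$
In particular, $\varphi\in\sigma(Q\setminus\{x_0\})$ for some $x_0\in Q$.

Unfold a derivation of this membership into a finite tree over the graph, using a new tree edge for every copying step. Give the nodes total tuples that agree on $A$ exactly when all labels on the path between them contain $A$. By (1) and Lemma 1, every polymorphism induces a coherent set on this tree.

Let $\mathcal P$ be induced by $\sigma(Q\setminus\{x_0\})$, and let $\mathcal H$ correspond to the seeds of the first kind. The partial tuple corresponding to $\varphi$ is derivable from $\mathcal H$ and the ports lying over $Q\setminus\{x_0\}$. A minimal sufficient set of these ports forms an acyclic gate, so it has at most $h$ members.

If $x\in Q$ lies under none of them, the set induced by $\sigma(Q\setminus\{x\})$ contains all the needed generators. Then $\varphi\in\sigma(Q\setminus\{x\})$. Thus $\nu(\varphi)\le h$, a contradiction. So the set of all near-unanimous vectors is good. ∎

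Junctions can be found by exhaustive search. Barto [2] proved that it is decidable whether a finite structure with finitely many relations has an NU polymorphism. Together with Lemma 2, this proves Proposition 3. ∎

## C Proof of Theorem 1

Both sides use the fact that, without junctions, coherence is enough for consistency.

**Lemma 3.** *If $\Sigma$ has no junction, the maximal members of a coherent set can be completed in polynomial time to a consistent database. All added values are fresh.*

*Proof.* Let $p,q$ be maximal. On each attribute of $\operatorname{agr}(p,q)^+$, they are either equal or both undefined. For each $A$, join $p$ and $q$ if $A\in\operatorname{agr}(p,q)^+$. Give each connected component that is undefined on $A$ its own fresh value.

For a sequence $p=p_0,\dots,p_r=q$, put $X_i=\operatorname{agr}(p_{i-1},p_i)^+$ and $Z=\bigcap_iX_i$. The completed tuples agree exactly on the union of these sets $Z$. We show that this union is closed.

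Start with $P=\operatorname{agr}(p,q)^+$ and add the sets one at a time. An attribute of $N=Z\setminus P$ is undefined throughout its sequence, since otherwise $p$ and $q$ would agree on it. Hence $(X_i\setminus N)^+=X_i$. As there is no junction, $P\cup Z$ is closed. ∎

### C.1 The Negative Side

We encode a partial tuple as a row whose defined cells have weight $1$. Its other cells have arbitrary values and a weight $\eta$ so small that all such cells together weigh at most $1$. A *soft* row occurs once. A *hard* row is repeated more times than the size of the source instance. For lower bounds we may therefore assume that some copy of every hard row keeps its defined cells. We also assume that the source optimum is at least $1$.

**Lemma 4.** *If $\Sigma$ has a junction, a constant-factor estimate of $\mathcal I_{\mathcal R}$ gives one for Multicut.*

*Proof.* A *block* is a path with $r$ links labelled $X_1,\dots,X_r$. Replace every edge of the Multicut graph by two blocks in series. For every demand $\{s,t\}$, add a path from $s$ to $t$ consisting of a block, a link labelled $P$, and another block.

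Every node becomes a partial tuple with domain $U\setminus N$. All nodes agree on $Z\cap P$. Two nodes agree on $A\notin Z$ exactly when they are joined by a path whose labels all contain $A$. Internal nodes of the replaced edges are soft, and all other nodes are hard.

A simple path witnessing agreement on $A\notin Z$ contains no whole block, so it has fewer than $2r$ links. Every cycle has at least $4r$ links. Thus a single path witnesses all agreement of two nodes outside $Z$.

Given a repair, cut every edge with a changed weight-one cell. Equality on $X_i\setminus N$ forces equality on $Z$. If a demand remained connected, the ends of its $P$-link would agree on $P\cup Z$. However, they retain different values on the nonempty set $(P\cup Z)^+\setminus(P\cup Z)$. So we obtain a multicut of size at most the repair cost.

Conversely, given a multicut, set aside the internal nodes of its edges. Fill in $N$ with distinct values for the distinct components of the remaining graph, ignoring the $P$-links. Consider two remaining nodes.

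- If they agree outside $Z$, their agreement set is the intersection of the labels on the witnessing path. This uses the fact that a $P$-link joins different components.
- Otherwise their agreement set is $Z$ or $Z\cap P$.

All these sets are closed. Overwrite the rows set aside with a remaining row. The cost is at most $2rk$ per cut edge, plus $1$. ∎

**Lemma 5.** *If $\Sigma$ has no junction and has gates of unbounded fan-in, then estimating $\mathcal I_{\mathcal R}$ within any constant is NP-hard.*

*Proof.* For every $r\ge3$ and $\varepsilon>0$, it is NP-hard to estimate minimum vertex cover in $r$-uniform hypergraphs within $r-1-\varepsilon$ [7]. We reduce from this problem with a loss independent of $r$. By Lemma 2, we may fix an acyclic gate of sufficiently large fan-in $h$.

*Creating a conflict.* Every member of the saturation is contained in a tuple obtained from one generator by at most $k$ propagation steps, because the subsets of such tuples form a saturated set. Take such a chain for $q$. Its first tuple lies in all but at most one $\mathcal P_j$, and its last lies in none.

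So there are $p$, an attribute $A\in(\operatorname{dom}p)^+$, a value $c$, and a set $J$ of at least $(h-1)/k$ indices such that
$$p\in\mathcal P_j,\qquad p\cup\{A{=}c\}\notin\mathcal P_j\qquad(j\in J),$$
while $p\cup\{A{=}c\}$ is derivable using all ports.

Let $c'$ be fresh, put $p'=p\cup\{A{=}c'\}$, and let $\mathcal P'_j=\operatorname{sat}(\mathcal P_j\cup\{p'\})$. Every maximal member of $\mathcal P_j$ containing $p$ is undefined on $A$. Apply Lemma 3 and rename the fresh value it receives to $c'$. This shows that $\mathcal P'_j$ is coherent. Moreover, replacing $c'$ by $c$ maps $\mathcal P'_j$ into $\mathcal P$, since the preimage of $\mathcal P$ is saturated.

For $i\ne j$, it follows that $\mathcal P'_j|u_i=\mathcal P|u_i$. Also, $u_i$ is a port of $\mathcal P'_j$. To see this, let $L\to B$ be a rule, and let a member agree with $u_i$ on $L$ and be defined on $B$. Its image in $\mathcal P$ shows that $u_i[LB]\in\mathcal P|u_i\subseteq\mathcal P'_j$. Coherence then forces agreement on $B$.

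*Making the ports uniform.* We shrink $J$ in three steps.

1. By the pigeonhole principle, make the trace of $\mathcal P$ at $u_j$ a fixed state $\mathsf{on}$, and that of $\mathcal P'_j$ at $u_j$ a fixed state $\mathsf{off}$.
2. The ports are distinct sets of $k$ pairs. By the sunflower lemma [8], make them consist of a common *kernel* and pairwise disjoint *petals*.
3. The nodes of the tree that meet a given petal form a subtree, and each node lies in at most $k$ of these subtrees. Colour the subtrees greedily with $k$ colours, in order of the depth of their top nodes, and keep a largest colour class. Now no node meets two petals.

For sufficiently large $h$, we can retain exactly $2r$ indices. Add the sets $\mathcal P|u_i$ of all the other ports to $\mathcal H$.

For $O\subseteq J$ with $|O|\ge2$, the set $\mathcal P_O=\bigcap_{j\in O}\mathcal P'_j$ is coherent and contains $\mathcal H\cup\{p'\}$. Every $u_j$ with $j\in J$ is a port of it, with trace $\mathsf{off}$ if $j\in O$ and $\mathsf{on}$ otherwise. It contains the same subsets of the kernel as $\mathcal P$.

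*The reduction.* Give every hypergraph vertex two total tuples, each consisting of the kernel and a fresh petal. Their restrictions to the sets in $\mathsf{on}$ are soft rows. For every hyperedge, make a renamed copy of the gate. Keep the kernel, identify the $2r$ petals with those of its vertices, and make all other pairs, including $A{=}c'$, private to the copy. The copies of $\mathcal H\cup\{p'\}$ are hard rows.

If a repair keeps the defined cells of all soft rows of a hyperedge, then it contains that copy of $p\cup\{A{=}c\}$, which clashes with the copy of $p'$. So every repair costs at least the minimum size of a vertex cover.

Conversely, take a vertex cover. In each copy use $\mathcal P_O$, where $O$ indexes the ports of the covering vertices. We claim that the union is coherent. Let members $t,t'$ of different copies agree on $L$, where $L\to B$ is a rule and $B\in\operatorname{dom}t'$. It suffices to show that $t'[LB]$ belongs to the copy of $t$.

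The shared tuple $t'[L]$ lies in the kernel and at most one petal. If it meets a petal, then $t'[LB]$ lies in the corresponding port. Both copies have this port, with the same trace. Otherwise $t'[LB]$ lies in all $2r$ ports of its copy, and hence in the kernel. The claim follows in either case.

Complete the union by Lemma 3. This accommodates all rows except the soft rows of the cover, which we overwrite with a completed row. The cost is at most $k2^{k+1}$ per covering vertex, plus $1$. ∎

Lemmas 4 and 5 prove the second part of Theorem 1.

### C.2 The Positive Side

Write $\operatorname{ham}$ for Hamming distance on $\mathcal S^n$, and put $s=|\mathcal S|$. A map on $\mathcal S^n$ is *symmetric* if it depends only on the histogram of its argument. There are polynomially many histograms. The following lemma is proved in Appendix D.

**Lemma 6.** *Suppose that an NU polymorphism exists. There are constants $K,c_0$ such that, for every power $\ell_0$ of $K$ and every $n>3\ell_0$, one can compute in time polynomial in $n$ a list of symmetric maps $f:\mathcal S^n\to\mathcal S$ with these properties:*

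*(a) $f(x)\supseteq\bigcap_ix_i$.*

*(b) $f(x)\approx_Yf(y)$, provided that $x_i|Y=y_i|Y$ for all $i$ and every leak of $Y$ is missing from more than $3\ell_0$ coordinates of each vector.*

*(c) For $f$ chosen uniformly from the list, $\Pr[f(x)\ne f(y)]\le c_0\operatorname{ham}(x,y)/\ell_0$.*

Let $\Sigma$ be tame, so Lemmas 3 and 6 apply. Take an optimal solution of the program and put $\varepsilon=1/(k+2)$. By constraint 1 and the definition of a state, every propagation step satisfies
$$\tau(p\cup q[A])\le\tau(p)+\tau(q).$$

*Choosing values.* For each identifier $i$, start with the cells of $D[i]$ having $z_{(i,A)}\le\varepsilon$. Extend this partial tuple for as long as possible by propagation from tuples $q$ with $\tau(q)\le\varepsilon$. The result $u_i$ has $\tau(u_i)\le k\varepsilon$. By constraint 2, it clashes with no such $q$.

Consequently, if $LA\subseteq\operatorname{dom}u_i$ is a leak of $\operatorname{agr}(u_i,u_j)$, then
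$$\tau(u_i[LA])>\varepsilon.\tag{2}$$
Otherwise $u_j$ would contain $u_i[LA]$.

*Choosing states.* Let $\ell_0$ be the least power of $K$ that is at least $4c_0s^2|D|^2$, where we may assume $c_0\ge1$. Put $n=4\ell_0/\varepsilon$. Form $x^i\in\mathcal S^n$ from $\lfloor n\mu_{u_i}(a)\rfloor$ copies of each state $a$, padded with $2^{\operatorname{dom}u_i}$. Draw $f$ from Lemma 6 and set $a_i=f(x^i)$.

Fix $i\ne j$ and let $Y=\operatorname{agr}(u_i,u_j)$. By constraint 1, the two distributions can be coupled so that their restrictions to $Y$ coincide. Round and pad this coupling in the same way. This gives vectors $y,y'$ that are, up to permutation, within distance $s^2$ of $x^i,x^j$.

By (2), every leak of $Y$ is missing from more than $\varepsilon n-s^2\ge3\ell_0$ coordinates of each. Thus $f(y)\approx_Yf(y')$. By (c) and a union bound, with probability at least $1/2$ all the states $a_i$ satisfy the hypothesis of Lemma 1. They then define a coherent set, which Lemma 3 completes to a consistent database.

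*The cost.* Order the initially chosen cells of $D[i]$ by increasing $z$. Keep the longest prefix whose attribute set is in $a_i$, and replace $D[i]$ by a completed tuple containing it.

If the prefix $X$ ends at cell $c$, constraint 3 shows that at most $nkz_c$ coordinates of $x^i$ lack $X$. Replace them by $2^{\operatorname{dom}u_i}$ and apply (a) and (c). We obtain
$$\Pr[X\notin a_i]\le4c_0kz_c/\varepsilon.$$
A cell that was not initially chosen has $z_c>\varepsilon$, so the same expression bounds its probability of being changed.

Conditioning on success at most doubles the expected cost. Trying all maps in the list therefore finds a repair of cost at most $8c_0k(k+2)\,\mathcal I^{\sf lp}$. Together with Proposition 1, this proves the first part of Theorem 1. ∎

## D Proof of Lemma 6

We maintain a set of candidate outputs for each vector, decreasing with an integer parameter $\theta$ that we call time. We repeatedly pass to a shorter time window and fix the output near vectors whose least candidate is constant. The main point is that only boundedly many windows at each scale leave a given vector undecided.

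### D.1 Systems and Schedules

Compose an NU polymorphism with itself to depth $s$. This gives a polymorphism $g$, of some arity $m$, that returns $a$ whenever at most $s$ arguments differ from $a$. We apply $g$ and intersection, written $\wedge$, to sets of states by taking all choices of elements. Let $\langle\cdot\rangle$ denote closure under both operations.

For $\pi:[n]\to[n]$, let $|\pi|$ be the number of points it moves, and put $(x\pi)_i=x_{\pi(i)}$. For $0\le\theta\le3\ell_0$, define
$$B_\theta(x)=\Big\langle\ \bigcap_{i\notin J}x_i\ :\ |J|\le3\ell_0-\theta\ \Big\rangle .$$
Then $B_{\theta'}(x\pi)\subseteq B_\theta(x)$ whenever $\theta'\ge\theta+|\pi|$.

A *$\theta$-edge* is a triple $(x,y,Y)$ such that $x_i|Y=y_i|Y$ for all $i$, and no member of $B_\theta(x)\cup B_\theta(y)$ contains a leak of $Y$. A *$\theta$-system* assigns nonempty sets $S(x)\subseteq B_\theta(x)$ so that, on every $\theta$-edge,
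$$\{a|Y:a\in S(x)\}=\{a|Y:a\in S(y)\}.$$

Since $g$ and $\wedge$ preserve $\approx_Y$, the assignment $B_\theta$ is a $\theta$-system, and $\theta$-systems are closed under pointwise union, $\wedge$, $g$ and $\langle\cdot\rangle$. If $S$ is a $\theta$-system, so is $x\mapsto\{\bigcap S(x)\}$. If $S$ is a $\theta'$-system and $\theta'\ge\theta+|\pi|$, then $S^\pi:x\mapsto S(x\pi)$ is a $\theta$-system, because $\pi$ maps $\theta$-edges to $\theta'$-edges.

A *schedule* on an interval consists of symmetric $\theta$-systems $S_\theta=\langle S_\theta\rangle$ satisfying
$$S_{\theta'}(x\pi)\subseteq S_\theta(x)\qquad\text{whenever }\theta'\ge\theta+|\pi|.\tag{3}$$
Its *output* $f_\theta(x)=\bigcap S_\theta(x)$ belongs to $S_\theta(x)$ and increases with $\theta$.

Every output satisfies (a) and (b). For (a), all generators of $B_\theta(x)$ contain $\bigcap_ix_i$. Under the hypothesis of (b), no generator contains a leak. Both conditions are preserved by $g$ and $\wedge$.

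### D.2 Refining a Schedule

Let $K=8(10m^2+2)$ and $\ell_j=\ell_0/K^j$. A *window* of level $j$ with base $u$ is $[u-\ell_j,u+2\ell_j]$. If $\ell_j>1$, it has $K$ children of level $j+1$, with bases $u,u+\ell_{j+1},\dots,u+(K-1)\ell_{j+1}$. The root has base $\ell_0$ and carries the schedule $B_\theta$.

A vector is *thick at level $j$* if every state occurring in it occurs at least $\ell_j$ times. It is *quiet* in a window if its output is constant there. If $x$ is thick and $|\pi|<\ell_j$, then $x$ and $x\pi$ contain the same states, so $x=(x\pi)\pi'$ for some $|\pi'|\le|\pi|$. Thus, whenever the times are in range,
$$S_{\theta+|\pi|}(x)\subseteq S_\theta(x\pi)\subseteq S_{\theta-|\pi|}(x).\tag{4}$$

Suppose that a level-$j$ window carries $S_\theta$, with output $f_\theta$. We construct the schedule of its child with base $v$. Put
$$\ell=\ell_{j+1},\qquad d=5m\ell,\qquad W=2\ell+2md=\ell_j/8.$$
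The parent contains $[v-8W,v+8W]$. For $v-\ell\le t\le v+W$, let
$$T_t(x)=S_t(x)\wedge\{f_{v+5W}(x\pi):|\pi|\le v+W-t\}.$$
These are symmetric $t$-systems satisfying (3), and hence (4). Also, $f_t(x)\in T_t(x)\subseteq S_t(x)$.

For $\theta$ in the child window, put $t_i=\theta+2id$ and
$$G_\theta=\big\langle g(T_{t_0},\dots,T_{t_{m-1}})\big\rangle\subseteq S_\theta .$$

For every vector $\bar y$ that is thick and quiet in the parent, with output $a$, impose the *requirements*
$$S(y)=\{a\}\qquad\text{for all }y\text{ with }\operatorname{ham}(y,\bar y)\le3\ell+\theta-v.\tag{5}$$
This radius lies between $2\ell$ and $5\ell$. Define $S'_\theta$ as the largest $\theta$-system inside $G_\theta$ that meets all the requirements.

**Claim 1.** *The systems $S'_\theta$ exist and form a schedule. If $x$ is thick at level $j$, then $S'_\theta(x)=G_\theta(x)$.*

*Proof.* Fix a thick $x$; constant vectors show that one exists. We construct a $\theta$-system $Q\subseteq G_\theta$ that meets the requirements and has $Q(x)\supseteq g(T_{t_0}(x),\dots,T_{t_{m-1}}(x))$. We use induction on the number of requirements.

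First consider fewer than $m$ requirements. There are at most $d$ coordinates on which one of their vectors $y$ differs from its $\bar y$. Let $\rho$ send these coordinates to some other coordinate and fix the rest. Then $y\rho=\bar y\rho$.

The maps $\pi$ in the definition of $T_t$ have $|\pi|\le2W$, so $|\rho\pi|\le3W$. Quietness and (4) give $f_{v+5W}(\bar y\rho\pi)=a=f_t(\bar y\rho)$. Hence $T_t(y\rho)=\{a\}$.

Call an index $i<m$ *critical* if $T_{t_i}(x)\ne T_{t_{i+1}}(x)$. These sets decrease, so fewer than $s$ indices are critical. Put
$$Q_i=\begin{cases}T_{t_i}&\text{if $i$ is critical,}\\ (T_{t_i+d})^\rho&\text{otherwise.}\end{cases}$$
By (3), $Q_i\subseteq T_{t_i}$. By (4), $Q_i(x)=T_{t_i}(x)$. At each required $y$, every noncritical $Q_i(y)$ is $\{a\}$. Therefore $Q=g(Q_0,\dots,Q_{m-1})$ works.

For $m$ or more requirements, we use the interpolation argument of [1]. By induction, for $1\le i\le m$ there is a suitable $Q^i$ meeting all but the $i$th requirement. Then $g(Q^1,\dots,Q^m)$ meets them all by near-unanimity. It retains the desired candidates at $x$ because $g$ is idempotent.

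The union of all qualifying systems is $S'_\theta$. By maximality, it is symmetric and closed under $\langle\cdot\rangle$, so $S'_\theta(x)=G_\theta(x)$. Finally, if $\theta'\ge\theta+|\pi|$, then $(S'_{\theta'})^\pi$ lies in $G_\theta$ and meets (5) at time $\theta$, since the radius grows with time. Maximality gives (3). ∎

Each $S'_\theta$ is computed by imposing (5) and repeatedly deleting candidates that have no partner across some $\theta$-edge. All of this can be done on histograms. There are $O(\ell_0)$ windows, so the construction takes polynomial time.

### D.3 Counting Undecided Windows

For thick $x$, we have $f_{v+W}(x)\in G_\theta(x)\subseteq S_\theta(x)$. By Claim 1, the output of the child satisfies
$$f_{v-\ell}(x)\subseteq f'_\theta(x)\subseteq f_{v+W}(x).\tag{6}$$
Call a level-$j$ window with base $u$ *active* for $x$ if the output of $x$ is not constant on $[u-\ell_j/2,u+3\ell_j/2]$. By (6), if $x$ is thick in a window and is not quiet in one of its children, then that window is active.

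**Claim 2.** *If $x$ is thick at level $i$, then a level-$i$ window has at most $(3K^2)^{2^k}$ active descendants at each level.*

*Proof.* Let $a\subseteq b$ be the first and last outputs of $x$ in this window. We prove the bound $(3K^2)^{|b\setminus a|}$ by induction on $|b\setminus a|$. By (6), the outputs in all descendants lie between $a$ and $b$. This settles the case $a=b$.

*A reference evolution.* Let $R^i_\theta=S_\theta(x)$, extended constantly beyond both ends of the window. With the parameters of the step from level $j$ to level $j+1$, define
$$R^{j+1}_\theta=\big\langle g(R^j_{t_0}\wedge\{b\},\dots,R^j_{t_{m-1}}\wedge\{b\})\big\rangle,\qquad \phi^j_\theta=\bigcap R^j_\theta .$$
These sets do not depend on a choice of descendant. By induction on $j$, they decrease with $\theta$, the states $\phi^j_\theta$ increase from $a$ to $b$, and
$$\phi^j_\theta\subseteq\phi^{j+1}_\theta\subseteq\phi^j_{\theta+W}.$$
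The first inclusion holds because $g$ preserves lower bounds. The second holds because $\phi^j_{\theta+W}$ belongs to every argument set.

Each member of $b\setminus a$ thus has an *entry time* into $\phi^j$. From one level to the next, this time moves earlier by at most $W$. Let the *spread* $\omega_j$ be the difference between the last and first entry times. Then $|\omega_{j+1}-\omega_j|\le W$.

*Full windows.* Call a descendant *full* if its outputs run from $a$ to $b$. Call it *regular* if its candidate sets at $x$ equal the reference sets of its level. The starting window is both.

Suppose that a parent is full and regular, and that $f_{v+3W}(x)=b$. By (4), $f_{v+5W}(x\pi)=b$ for all $|\pi|\le2W$. Hence $T_t(x)=S_t(x)\wedge\{b\}$, and the child with base $v$ is regular by Claim 1.

By (6), the parent of a full window is full and has $f_{v+W}(x)=b$. Inductively, every full window is regular, and so contains all the entry times of its level in $(v-\ell,v+2\ell]$. There are therefore at most three full windows at level $j$, and none if $\omega_j\ge3\ell_j$.

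*Splitting.* Let $j^*>i$ be the first level with $\omega_{j^*}\ge\ell_{j^*}/2$, if there is one. We show by induction that every active descendant at a level $j<j^*$ is full.

For $j>i$, its parent is active, and hence full and regular. By (6), some entry time of the parent is at most $v+W$. Since $\omega_{j-1}<W+\ell/2$, all of them are at most $v+3W$. So the child is regular. Being active, it has an entry time in $(v-\ell/2,v+3\ell/2]$. As $\omega_j<\ell/2$, it is full.

Thus there are at most three active descendants at each level before $j^*$, and at most $3K^2$ at levels $j^*$ and $j^*+1$. At level $j^*+1$, the spread is at least $\ell_{j^*}/2-\ell_{j^*}/8\ge3\ell_{j^*+1}$, so no window is full. Every later active window descends from an active window of that level, to which the induction on $|b\setminus a|$ applies. ∎

### D.4 Completing the Proof

Our list contains, for each leaf window, its output at its base. Choosing uniformly from the list amounts to descending through uniformly random children. It remains to prove (c).

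Say that $x$ is *pinned at level $j$* if, throughout the chosen window of that level, all vectors within distance $\ell_j$ of $x$ have the same single candidate. Pinning persists to later levels, since candidate sets only shrink. By (5), a vector that is thick and quiet at level $j-1$ is pinned at level $j$.

We show that
$$\Pr[x\text{ is not pinned at level }j]=O(K^{-j})\tag{7}$$
by induction on the number of distinct states in $x$. This number is at most $s$, so the constant grows only boundedly often. The cases $j\le1$ are trivial.

*Case 1: $x$ is not thick at level $j-1$.* Some state occurs fewer than $\ell_{j-1}$ times. Replace it by another state of $x$, obtaining a vector $x'$ with fewer distinct states. Since $\ell_{j-1}+\ell_j\le\ell_{j-2}$, pinning $x'$ at level $j-2$ pins $x$ at level $j$. The induction hypothesis gives (7).

*Case 2: $x$ first becomes thick at a level $i\le j-1$.* By Case 1, or trivially if $i\le1$, it is unpinned at level $i$ with probability $O(K^{-i})$. This suffices if $j=i+1$.

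Otherwise, to be unpinned at level $j$, it must be non-quiet at level $j-1$, so its window at level $j-2$ must be active. Given the level-$i$ window, that window is uniform among $K^{j-2-i}$ descendants. By Claim 2, only boundedly many are active. Multiplying the two probabilities gives (7).

Finally, let $1\le\operatorname{ham}(x,y)\le\ell_0$, the other cases of (c) being trivial. Choose $j$ with $\ell_j/K<\operatorname{ham}(x,y)\le\ell_j$. If $x$ is pinned at level $j$, then $f(x)=f(y)$. By (7), the outputs differ with probability $O(\ell_j/\ell_0)=O(\operatorname{ham}(x,y)/\ell_0)$. ∎
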